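# Conditional lower bounds for take-or-leave problems under nested knapsack constraints, with a matching algorithm for the bottleneck objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the take-or-leave problem of Halman, Kellerer and Strusevich, $n$ items of total weight $A$ are scanned in a fixed order, subject to nested constraints with largest capacity $D$. The problem has a fully polynomial-time approximation scheme (FPTAS) if the costs of leaving items grow no faster than a polynomial of fixed degree $r$. For general monotone costs, an elementary reduction excludes an FPTAS unless $P=NP$. Our main result is that for such costs an algorithm with any approximation ratio needs $(nAD)^{1/2-o(1)}$ time, for polynomially related parameters with $n\le D\le A\le nD$. It assumes that satisfiability of branching programs cannot be decided exponentially faster than by exhaustive search. The bound is attained for the bottleneck objective, and for ratio $n$ in the original problem. Under the same assumption, an approximation scheme that uses the growth condition needs $(nr/\varepsilon)^{1-o(1)}$ time.

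*Keywords:* Combinatorial optimization; Non-linear Boolean programming; Pseudopolynomial algorithms; Conditional lower bounds; FPTAS

## 1. Introduction

In many planning situations requests are accepted or rejected one after another, and the price of each decision depends on the load created by the earlier ones. Halman, Kellerer, and Strusevich (2018) model this as follows. Items $1,\dots,n$ have positive integer weights $\alpha_j$, and item $j$ is either taken ($x_j=1$) or left ($x_j=0$). Put

$$A_j=\sum_{i\le j}\alpha_i,\qquad y_j=\sum_{i\le j}\alpha_ix_i,\qquad b_j=A_j-y_j .$$

Item $j$ costs $Z_j(\mathbf x)=f_j(y_j)$ if taken and $Z_j(\mathbf x)=g_j(b_j)$ if left, where $f_j$ and $g_j$ are non-negative and non-decreasing. Given integers $0\le d_1\le\dots\le d_n$, the problem is

$$\text{minimize } Z(\mathbf x)=\sum_{j=1}^n Z_j(\mathbf x)\quad\text{subject to } y_j\le d_j,\ \ 1\le j\le n. \tag{1}$$

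We write $A=A_n$ and $D=d_n\ge1$, and denote the optimum by $Z^*$. Dynamic programming (DP) over the pairs $(j,y_j)$ solves (1) in $O(nD)$ time.

Halman et al. (2018) obtain an FPTAS under the growth condition

$$g_j(ux)\le u^r g_j(x)\qquad\text{for all } u\ge1, \tag{2}$$

where $r\ge1$ is a constant. (They state it for all $u>0$, but their analysis needs only $u\ge1$.) They ask whether an FPTAS exists for general monotone costs. Two situations show why such costs matter.

### 1.1. Two machines with a fixed job order

Suppose that jobs are dispatched in a fixed order to two machines. Job $j$ has length $\alpha_j$, deadline $p_j$ on the first machine and deadline $q_j$ on the second. With $l_j=A_j-q_j$, a schedule is feasible if for all $j$

$$x_j=1\ \Rightarrow\ y_{j-1}+\alpha_j\le p_j,\qquad\quad x_j=0\ \Rightarrow\ y_{j-1}\ge l_j. \tag{3}$$

We call this the *deadline problem*. It asks whether $Z^*=0$ when $f_j$ and $g_j$ jump from 0 to 1 just after the respective deadlines.

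### 1.2. Minimizing the largest risk

In the helicopter application of Halman et al. (2018), $Z_j$ is the risk of one leg of a flight. If the most dangerous leg matters more than the total, the objective in (1) becomes $\max_j Z_j(\mathbf x)$. We call this the *bottleneck problem*.

### 1.3. Results

The FPTAS question has a short negative answer unless $P=NP$ (Proposition 1). Our main concern is the time that general monotone costs actually require. The lower bounds below assume Hypothesis BP on branching programs, stated in Section 2, and concern polynomially related parameters.

- For $n\le D\le A\le nD$, the deadline problem, the bottleneck problem and the approximation of (1) within any ratio all need $(nAD)^{1/2-o(1)}$ time (Theorem 1). Thus, in terms of $n$ and $D$ alone, no approximation algorithm is polynomially faster than the exact DP.
- The deadline and bottleneck problems can be solved, and (1) can be approximated within ratio $n$, in $\tilde O(\sqrt{nAD})$ time (Theorem 2).
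- Under (2), a $(1+\varepsilon)$-approximation needs $(nr/\varepsilon)^{1-o(1)}$ time (Theorem 3).

We assume that the costs are integral at integer arguments and can be evaluated in constant time. The notation $\tilde O$ hides factors polylogarithmic in $n$, $A$, $D$, $1/\varepsilon$ and $Z^{UB}=\sum_j(f_j(d_j)+g_j(A_j))$.

Section 2 reviews earlier work. Sections 3 and 4 contain the lower and upper bounds for general costs. Section 5 returns to the growth condition, and Section 6 concludes.

## 2. Approaches to pseudopolynomial algorithms and lower bounds

For several special cases of (3) the DP is far from optimal. Bringmann (2017) solves Subset Sum with target $D$ in randomized $\tilde O(n+D)$ time. The work closest to our algorithm is by Fischer and Wennmann (2024), who minimize tardy processing time on one machine in $\tilde O(A)$ time. Their recursion is the case of (3) with all $l_j=0$ and non-decreasing $p_j$. Following Axiotis et al. (2021) and Cardinal and Iacono (2021), they store the set of states as a string and pay only for inserted states.

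We use the same representation. In the general case of (3), however, states can be deleted from the middle of the range and later return. This calls for a different count of insertions, and by Theorem 1 it conditionally rules out near-linear time. Fixed-order scheduling with deadlines has also been studied by Berger, Rouhani, and Schröder (2024), whose objective is the number of machines.

The closest lower bounds are due to Abboud, Bringmann, Hermelin, and Shabtay (2022). Under the Strong Exponential Time Hypothesis, they show that Subset Sum needs time almost linear in the target, and they extend this to the disjunction of many instances. They enforce consistency of choices by the convexity argument of Behrend (1946), which we reuse in Lemma 1. Our node labels form a Sidon set in the manner of Erdős and Turán (1941). The new element is an arrangement in which many computations share the same heavy items and are kept apart by items of unit weight.

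The exponential time hypotheses for clauses of bounded width were recently reported to be false (see MIT Hardness Group, 2026), and we do not use them. Instead we follow Abboud, Hansen, Vassilevska Williams, and Williams (2016) and reduce from a more general satisfiability problem.

A (non-deterministic) *branching program* is a layered directed multigraph with a start node in the first layer and an accepting node in the last. Every arc joins consecutive layers and is labeled by a literal. An assignment *satisfies* the program if some path from the start node to the accepting node has only true literals. The *size* $S$ is the number of nodes and arcs.

**Hypothesis BP.** *There is no $\delta>0$ for which satisfiability of branching programs with $\nu$ variables and size $S$ can be decided in $2^{(1-\delta)\nu}S^{O(1)}$ time.*

A CNF formula is a branching program with one node per layer. Hence Hypothesis BP follows from the corresponding hypothesis for CNF formulas of unbounded width, which remains open (MIT Hardness Group, 2026, Section 1.2). Our reductions are deterministic, so they also apply to randomized algorithms under the randomized form of the hypothesis.

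## 3. General costs: lower bounds

We first settle the question about polynomial time.

**Proposition 1.** *Unless $P=NP$, problem (1) has no polynomial-time $2^n$-approximation algorithm, even if all $f_j$ are zero, all $g_j$ are convex and all $d_j$ are equal.*

**Proof.** Take a Partition instance with total $2P$. Turn its numbers into items with zero costs, and set every $d_j=P$. Append an item $n$ of weight $P+1$, which must be left, with $f_n=0$ and $g_n(b)=1+2^n\max\{0,b-2P-1\}$. Since $b_n=3P+1-y_n$, a feasible solution costs 1 if $y_n=P$, and more than $2^n$ otherwise. □

Theorem 3 of Halman et al. (2018) asserts an FPTAS also when the growth condition is imposed on the $f_j$ only. By Proposition 1, that case cannot hold unless $P=NP$; see Section 5.2.

The rest of this section reduces satisfiability of a branching program to the deadline problem. We split the variables into $\nu_1$ *cell* variables, $\nu_2$ *round* variables and $\nu_3$ *stored* variables. The range of the taken weight is divided into cells, one for each assignment $i$ of the first group. The sequence of items is divided into rounds, one for each assignment $t$ of the second group. The third group is encoded in the position within a cell.

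A cell has width about $2^{\nu_3}$, and a round has total weight about $2^{\nu_3}$. Each pair $(i,t)$ needs only a few unit items of its own. We therefore aim at

$$n\approx2^{\nu_1+\nu_2},\qquad D\approx2^{\nu_1+\nu_3},\qquad A\approx2^{\nu_2+\nu_3},$$

so that $\sqrt{nAD}\approx2^\nu$.

### 3.1. A path formulation

Fix an integer $k$, and assume $S\ge\max\{2,\nu\}$. The symbol $\Gamma$ denotes any factor of the form $2^{O(\nu/k)}S^{O(k)}$ with absolute implied constants.

Divide the stored variables into $k$ blocks of $\lceil\nu_3/k\rceil$ variables, adding dummies if needed. An assignment of a block is an integer $a$ with $0\le a<B=2^{\lceil\nu_3/k\rceil}$. Let the program have $T+1$ layers, and put $R=2TB$.

A *gadget* consists of $k$ stages. Stage $m$ has nodes $(m,a)$ for $0\le a<B$, and every node of a stage has an arc to every node of the next. To insert a gadget between two nodes, we join the first node to all of stage 1, and all of stage $k$ to the second node.

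Define an acyclic graph $G$ by replacing every arc of the program with a gadget. Insert one more gadget, called *closing*, between the accepting node and a new *test* node. Add an arc from the test node to a new *sink*. The start node is the *source*.

A node $(m,a)$ in the gadget of an arc is *blocked for $(i,t)$* if the literal of that arc is made false by $i$, by $t$, or by assigning $a$ to block $m$. All other nodes are *open for $(i,t)$*.

Give the node $(m,a)$ the *code*

$$
c(m,a)=\begin{cases}aR^{m-1}+a^2R^k&\text{in the gadget of an arc,}\\ T(B-a)R^{m-1}+T(B^2-a^2)R^k&\text{in the closing gadget.}\end{cases}
$$

The remaining nodes have code 0. The code $c(\pi)$ of a path $\pi$ is the sum of the codes of its nodes. Put

$$C=TB\sum_{m=1}^kR^{m-1}+kTB^2R^k .$$

Every node has code at most $C$, every path has code at most $2C$, and $2^{\nu_3}\le C\le2^{\nu_3}\Gamma$.

**Lemma 1.** *The pair $(i,t)$ extends to a satisfying assignment if and only if $G$ has a path of code $C$ from the source to the test node, all of whose nodes are open for $(i,t)$.*

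**Proof.** A path from the source to the test node crosses $T$ gadgets of arcs. Let it choose the value $a_{\tau m}$ at stage $m$ of the $\tau$-th one, and $a_m$ at stage $m$ of the closing gadget. For $m\le k$ the coefficient of $R^{m-1}$ in its code is less than $R$, so there are no carries. The code therefore equals $C$ if and only if

$$\sum_\tau a_{\tau m}=Ta_m\ \text{ for all } m,\qquad\text{and}\qquad \sum_{\tau,m}a_{\tau m}^2=T\sum_m a_m^2 .$$

These equations imply $\sum_{\tau,m}(a_{\tau m}-a_m)^2=0$, so they hold exactly when $a_{\tau m}=a_m$ for all $\tau,m$. In that case the nodes of the path are open exactly when $(i,t,a_1,\dots,a_k)$ makes all its literals true. □

### 3.2. Filters

A *state* is a partial solution that obeys (3), and its *position* is its taken weight. An item is *free* if every state may either take it or leave it.

Let $[L_1,U_1],\dots,[L_\omega,U_\omega]$ be disjoint integer intervals in increasing order, called *windows*. Put $U_0=-\infty$ and $L_{\omega+1}=\infty$. The *filter* for these windows consists of $\omega+1$ items of weight $\theta$, indexed in the order $s=\omega,\dots,0$. A state at current position $y$

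- may take item $s$ if and only if $y\le U_s+(\omega-s)\theta$;
- may leave item $s$ if and only if $y\ge L_{s+1}+(\omega-s)\theta$.

These conditions have the form (3). In this section $\theta=1$. We also allow $\theta=0$, for an intermediate step in Section 5.1.

**Lemma 2.** *A state can be extended through the filter if and only if its position lies in a window. If it lies in window $s$, the extension is unique and increases the position by $(\omega-s+1)\theta$.*

**Proof.** No state may both take and leave the same item. Let $y$ be the initial position. If $y>U_\omega$, the state stops at the first item. Otherwise let $s$ be the least index with $y\le U_s$. The state must take items $\omega,\dots,s$. It cannot take item $s-1$, and may leave it exactly when $y\ge L_s$. As the windows are disjoint and $\theta\le1$, the thresholds for leaving do not increase along the filter. Hence the state then leaves all remaining items. □

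Thus a filter shifts different windows by different amounts, and the construction must tolerate this drift.

### 3.3. Design and analysis of the reduction

Let $G$ have $V$ nodes, so that $V=O(kSB)\le\Gamma$. Number them $0,\dots,V-1$ in topological order, with the source first and the test node and the sink last. Put $h(v)=v+2Vv^2$. A sum $h(u)+h(w)$ determines both $u+w$ and $u^2+w^2$. Therefore

$$h(u)+h(w)=h(v)+h(u')\quad\Rightarrow\quad\{u,w\}=\{v,u'\}. \tag{4}$$

Define

$$\sigma=V^3,\qquad \Delta=\sigma C,\qquad Q=5\Delta,\qquad H=h(V-1),\qquad X=(2H+2)Q .$$

Each cell $i$, $0\le i<2^{\nu_1}$, has an *origin* $o_i$, initially $iX$. The window $(i,v)$ is the interval $o_i+h(v)Q+[-\Delta,2\Delta]$.

**Construction Cells**

**Step 1.** Create free items of weights $X,2X,\dots,2^{\nu_1-1}X$.

**Step 2.** For each round $t$, $0\le t<2^{\nu_2}$, and for each arc $(v,w)$ of $G$ in non-decreasing order of $v$, do the following.

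(a) Create a free *arc item* of weight $(h(w)-h(v))Q+\sigma c(w)$.

(b) Create a filter for all windows $(i,u)$ such that $u$ is open for $(i,t)$, with two modifications. If $u$ is the test node, narrow its window to the integers in $o_i+h(u)Q+(\sigma C-\sigma,\sigma C]$. After the last arc of the round, use only the windows of the source and the sink.

(c) Increase each $o_i$ by the shift that this filter applies to window $(i,0)$.

**Step 3.** Create a filter for the sink windows of all cells.

**Lemma 3.** *If $\nu_1\le\nu_2\le\nu_3$, the constructed deadline instance is feasible if and only if the program is satisfiable. All positions of states are at most a number $D$, and*

$$n\le2^{\nu_1+\nu_2}\Gamma,\qquad D\le2^{\nu_1+\nu_3}\Gamma,\qquad A\le2^{\nu_2+\nu_3}\Gamma .$$

*The instance can be built in $2^{\nu_1+\nu_2}\Gamma$ time.*

**Proof.** There are at most $C$ rounds, each with at most $V^2$ filters. A filter reduces $o_{i+1}-o_i$ by at most $V$. Hence at all times

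$$o_{i+1}-o_i\ge X-\Delta>2HQ+4\Delta. \tag{5}$$

In particular, the windows of every filter are disjoint.

Step 1 puts a state at the origin of an arbitrary cell $i$. We claim that after each filter of Step 2, the arc items taken by a surviving state form a path $\pi$ from the source to some node $u$, and its position is

$$y=o_i+h(u)Q+\sigma c(\pi)-\lambda. \tag{6}$$

Here the *lag* $\lambda$ is non-negative, and is at most $V-1$ times the number of filters passed since the first arc item was taken. In particular $\lambda\le\Delta$, so (6) lies in the unnarrowed window $(i,u)$.

To prove the claim, suppose that (6) holds just before the item of an arc $(v,w)$. If the item is left, the position does not change. If it is taken, the position becomes

$$o_i+\bigl(h(u)+h(w)-h(v)\bigr)Q+e,\qquad -\Delta\le e\le3\Delta .$$

The coefficient of $Q$ lies in $[0,2H]$, so by (5) this position is in no window of another cell. Since $Q>4\Delta$, it can be in window $(i,u')$ only if $h(u)+h(w)=h(v)+h(u')$. As $w\ne v$, (4) gives $u=v$ and $u'=w$. A surviving state has therefore extended $\pi$ by the arc $(v,w)$, and (6) holds for the longer path. By Lemma 2, the shift that the filter applies to the state falls short of the shift of $o_i$ by an amount between 0 and $V-1$. This proves the claim.

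Now consider a feasible solution. By Step 3, its path reaches the sink. Every round ends with the state at the source or the sink, so the whole path is taken within one round $t$. The filters of that round ensure that its nodes are open for $(i,t)$. When it enters the test node we have $0\le\lambda<\sigma$, so the narrowed window forces $c(\pi)=C$. By Lemma 1 the program is satisfiable.

Conversely, take $i$, $t$ and a path given by Lemma 1, and extend the path to the sink. Choose cell $i$, take the items of the path in round $t$, and leave all other arc items. The items of the path occur in the correct order. By (6) the state lies in an allowed window at every filter. This includes the filters at which it waits at the test node, because $\lambda<\sigma$ throughout round $t$.

It remains to estimate the sizes. We have $n=O(2^{\nu_1+\nu_2}V^3)$. The arc items taken by a state form a path with at most one extra item, so they weigh at most $X$ in total. We can therefore set $D=2^{\nu_1}X+n$. Also $A\le2^{\nu_1}X+2^{\nu_2}V^2X+n$. Since $X=O(CV^6)$ and $\nu_1\le\nu_2\le\nu_3$, the stated bounds follow. Each item is computed in $\Gamma$ time. □

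**Theorem 1.** *Assume Hypothesis BP, and fix $1\le\beta\le\gamma\le\beta+1$ and $\delta>0$. For instances of (1) with $D=O(n^\beta)$, $A=O(n^\gamma)$ and costs in $\{0,1\}$, no algorithm decides whether $Z^*=0$ in $O(n^{(1+\beta+\gamma)/2-\delta})$ time. The same bound therefore holds for the deadline problem, for the bottleneck problem, and for approximating (1) within any ratio.*

**Proof.** Put $\kappa=(1+\beta+\gamma)/2$ and $\mu=\nu/\kappa$. Up to rounding, which adds $O(1)$ dummy variables, choose

$$\nu_1=(\kappa-\gamma)\mu,\qquad\nu_2=(\kappa-\beta)\mu,\qquad\nu_3=(\kappa-1)\mu .$$

Then $0\le\nu_1\le\nu_2\le\nu_3$. The three numbers sum to $\nu$, and their pairwise sums are $\mu$, $\beta\mu$ and $\gamma\mu$.

Apply Lemma 3 and set all $d_j=D$. Let each decision cost 0 if (3) allows it, and 1 otherwise. These costs are non-decreasing in $y_j$ and $b_j$, respectively. Append unit items with zero costs until $n=2^\mu\Gamma$ is large enough for $D=O(n^\beta)$ and $A=O(n^\gamma)$.

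The assumed algorithm would now decide satisfiability in time

$$2^\mu\Gamma+(2^\mu\Gamma)^{\kappa-\delta}.$$

Since $\kappa\ge3/2$, this contradicts Hypothesis BP for a sufficiently large constant $k$. □

The theorem does not depend on a zero optimum. For a ratio $\rho$, replace the costs 0 and 1 by 1 and $\lceil\rho n\rceil+1$.

## 4. General costs: a matching algorithm

We first solve the deadline problem with all $p_j\le D$. Let $Y_j$ be the set of positions of the states after item $j$. Then $Y_0=\{0\}$ and $Y_j=Y_j^0\cup Y_j^1$, where

$$Y_j^0=Y_{j-1}\cap[l_j,D],\qquad Y_j^1=(Y_{j-1}+\alpha_j)\cap[0,p_j].$$

We may assume $0\le l_j\le D+1$ and $D\le A$. Reducing every weight above $D$ to $D+1$, while keeping $l_j$ and $p_j$, does not change these sets. After this, each of $n$, $A$ and $D$ is $O(\sqrt{nAD})$.

We use the following known result. A collection of strings can be maintained deterministically under splitting, concatenation and longest-common-prefix queries, without destroying the arguments. The time per operation is polylogarithmic in the total length and the number of operations (Mehlhorn, Sundar, & Uhrig, 1997; see also Fischer & Wennmann, 2024, Lemma 6). We store each set as its indicator string of length $D+1$.

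**Algorithm Strings**

**Step 1.** Create the all-zero string and the string of $Y_0$.

**Step 2.** For $j=1,\dots,n$ do the following.

(a) Form the strings of $Y_j^0$ and $Y_j^1$ by $O(1)$ splits and concatenations.

(b) By repeated splits and longest-common-prefix queries, list the positions in $[l_j,p_j]$ at which they differ.

(c) Concatenate the part of $Y_j^1$ below $l_j$ with the part of $Y_j^0$ from $l_j$ on, and write 1 at every listed position. The result is $Y_j$.

**Step 3.** If $Y_n$ is empty, report infeasibility. Otherwise recover a solution by backtracking through the stored strings.

The algorithm performs $O(1)$ string operations per item and per listed position.

**Lemma 4.** *The total number of positions listed in Step 2(b) is $O(\sqrt{nAD})$.*

**Proof.** Let $K_j=\{y\in Y_{j-1}:p_j-\alpha_j<y<l_j\}$ be the set of positions at which neither decision is allowed. Let $e_j$ be the number of positions listed for item $j$ that belong to $Y_j^1$.

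On $[l_j,p_j]$, the two strings represent $Y_{j-1}$ and its translate by $\alpha_j$. Their numbers of ones there differ by at most $\alpha_j$, so at most $2e_j+\alpha_j$ positions are listed.

We have $|Y_j|=|Y_j^0|+|Y_j^1\cap[0,l_j)|+e_j$. An element of $Y_{j-1}$ contributes to one of the first two terms unless it lies in $K_j$ or in $[l_j-\alpha_j,l_j)$. Hence $e_j\le|Y_j|-|Y_{j-1}|+|K_j|+\alpha_j$, and

$$\sum_j e_j\le D+A+\sum_j|K_j|. \tag{7}$$

To bound the last sum, fix an integer $s\ge1$ and assign item $j$ to phase $\lfloor A_j/s\rfloor$. Consider the pairs $(j,y)$ with $y\in K_j$. In each phase, at most $D+1$ pairs are the last ones with their value of $y$.

For any other pair $(j,y)$, there is a $j'>j$ in the same phase with $y\in Y_{j'-1}$. That position descends from some $y'\in Y_{j-1}\setminus K_j$ with $0\le y-y'<\alpha_j+s$. Since $y'\le y<l_j$ and $y'\notin K_j$, we have $y'\le p_j-\alpha_j$. Thus $p_j-\alpha_j<y<p_j+s$, which leaves at most $\alpha_j+s$ values of $y$ for each $j$. Altogether,

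$$\sum_j|K_j|\le(A/s+1)(D+1)+A+ns .$$

Taking $s=\lceil\sqrt{AD/n}\,\rceil$ and using (7) proves the lemma. □

**Theorem 2.** *The deadline problem with all $p_j\le D$ can be solved deterministically in $\tilde O(\sqrt{nAD})$ time. For arbitrary non-negative non-decreasing costs, the same time suffices to solve the bottleneck problem and to approximate (1) within ratio $n$.*

**Proof.** The first statement follows from Lemma 4.

For a threshold $\tau$, use binary search to find the largest $p_j\le d_j$ with $f_j(p_j)\le\tau$ and the largest $q_j\le A_j$ with $g_j(q_j)\le\tau$. Use $-1$ if there is none. Since the $d_j$ are non-decreasing, the nested constraints need only be checked at taken items. So (3) is feasible exactly when some feasible $\mathbf x$ has $\max_jZ_j(\mathbf x)\le\tau$.

Binary search over $\tau\in\{0,\dots,Z^{UB}\}$ gives an optimal bottleneck solution $\mathbf x$. If $\mathbf x^*$ is optimal for (1), then

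$$Z(\mathbf x)\le n\max_jZ_j(\mathbf x)\le n\max_jZ_j(\mathbf x^*)\le nZ^*. \qquad\square$$

## 5. Extensions

### 5.1. Costs that satisfy the growth condition

The linear knapsack problem has an FPTAS with running time $\tilde O(n+\varepsilon^{-2})$ (Chen, Lian, Mao, & Zhang, 2024; Mao, 2024). We show that in problem (1) the parameters multiply. In particular, Hypothesis BP excludes time $\tilde O(n+\varepsilon^{-c})$ for every constant $c$, even when $r=1$.

**Theorem 3.** *Assume Hypothesis BP, and fix $\beta>0$, $\gamma\ge0$ and $\delta>0$. Let $\varepsilon=n^{-\beta}$ and $r=\lceil n^\gamma\rceil$. No algorithm finds a $(1+\varepsilon)$-approximate solution of (1) under condition (2) in $\tilde O((nr/\varepsilon)^{1-\delta})$ time. This holds even if the constraints are void and every cost function consists of $O(1)$ linear pieces.*

**Proof.** Put $\mu=\nu/(1+\beta+\gamma)$, and build $G$ with $\nu_1=0$, $\nu_2=\lceil\mu\rceil$ and $\nu_3=\nu-\nu_2$. For each $t$, let $I_t$ be the output of Construction Cells with $\theta=0$ and with round $t$ only. The correctness part of Lemma 3 applies, since it needs only that there are at most $C$ rounds. Thus the program is satisfiable if and only if some $I_t$ is feasible.

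Because $\theta=0$, the instance $I_t$ is a list of at most $\Gamma$ entries, each a positive weight or a *check* $(v,w)$. We must choose weights so that, at each check, the sum chosen so far is at most $v$ or at least $w$.

Choose an integer $J\ge2$ that exceeds the total weight of every $I_t$ and satisfies $2^{(\beta+\gamma)\mu}\le J\le2^{(\beta+\gamma)\mu}\Gamma$. We may assume $-1\le v<w\le J$ in every check. By adding trivial checks $(-1,0)$, we may also assume that each $I_t$ has exactly $m$ checks. Put $r_0=\lceil2^{\gamma\mu}\rceil$ and $\eta=r_0/(2J)\le1/2$.

We combine the $I_t$ into one instance of (1), in which chosen weights are *left*. Zero weights are allowed for the moment. We describe the cost of taking an item by a non-increasing function $F$ of the left weight $b$, so that $f_j(y)=F(A_j-y)$ is non-decreasing.

For each $t$, form a segment consisting of an *entry* item of weight $J$, the list $I_t$, an *exit* item of weight $2J$, and a *gate*. One *final* item follows the last segment. Items of positive weight have zero costs. The other items have weight zero and the following costs.

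| Item | Cost $g(b)$ of leaving | Cost $F(b)$ of taking |
|---|---|---|
| check $(v,w)$ | $\min\{b,1\}+\eta\min\{1,\max\{0,b-J-v\}\}$ | $2$ if $b<J+w$; $1$ if $J+w\le b<3J$; otherwise $0$ |
| gate | $(m+1)\min\{b,1\}$ | $m+1$ if $b<3J$; otherwise $0$ |
| final | $m+1$ | as for a gate |

Every $g$ is continuous and satisfies $bg'(b)\le r_0g(b)$ on each linear piece. For the piece of slope $\eta$, this holds because it lies in $[1,2J]$. Hence (2) holds with exponent $r_0$.

Suppose that $I_t$ is feasible. Among the items of positive weight, leave only the entry item, the chosen weights and the exit item of segment $t$. Before this segment $b=0$, and from its gate onwards $b\ge3J$, so nothing has to be paid there. Each check of segment $t$ can be passed at cost 1. Thus $Z^*\le m$.

Conversely, let a solution cost less than $m+\eta$. Then $b=0$ or $b\ge3J$ at every gate, and $b\ge3J$ at the end. Some segment $t$ therefore starts with $b=0$ and ends with $b\ge3J$, which requires leaving both its entry and exit items. At its checks we have $J\le b<2J$. Each check then costs at least 1, and at least $1+\eta$ if $v<b-J<w$. So all $m$ checks are satisfied, and $I_t$ is feasible.

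To remove zero weights, let $n'$ be the number of items and put $K=4J(m+1)n'^2$. Multiply the positive weights by $K$, give the other items weight 1, and use the costs $g(b/K)$ and $F(b/K)$. For a fixed solution, every argument increases by at most $n'/K<1$. The values of $F$ do not change. Each $g$ has slope at most $m+1$, so the total cost increases by at most $\eta/2$.

The two cases are now $Z^*\le m+\eta/2$ and $Z^*\ge m+\eta$. Relative error $\varepsilon_0=\eta/(4m)\ge2^{-\beta\mu}/\Gamma$ separates them. Multiplying all costs by $2JK$ makes them integral, and all numbers have $O(\nu+k\log S)$ bits.

Finally, append unit items with zero costs until $n^{-\beta}\le\varepsilon_0$ and $\lceil n^\gamma\rceil\ge r_0$, and set all $d_j=A$. This needs $n=2^\mu\Gamma^{O(1)}$, where the exponent does not depend on $k$. The assumed algorithm would decide satisfiability in $(2^\mu+2^{(1-\delta)\nu})\Gamma^{O(1)}$ time. For large $k$ this contradicts Hypothesis BP. □

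### 5.2. The upper bound under the growth condition

The faster scheme of Halman et al. (2018) has the stated running time $\tilde O(n^2/\varepsilon)$, which matches Theorem 3 in $\varepsilon$. This comparison needs one correction. The recursion behind that scheme, Algorithm DPab, keeps one partial solution for each amount of available space, and this may discard the optimum.

For example, take $\alpha_1=\alpha_2=1$ and $d_1=d_2=2$, with $f_1=0$, $g_1(x)=x$, $f_2(x)=10x$ and $g_2(x)=100x$. The recursion returns 20, whereas leaving item 1 and taking item 2 costs 11. Their Theorem 3 rests on variants of the same recursion. Their geometric rounding scheme is not affected.

Under (2), the stated time can be recovered by applying the same compression technique to a different recursion.

**Proposition 2.** *For fixed $r$, problem (1) under condition (2) has an FPTAS with running time $\tilde O(n^2/\varepsilon)$.*

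**Proof.** Let $\varepsilon\le1$. Put $F_j(b)=f_j(A_j-b)$ if $A_j-b\le d_j$, and $F_j(b)=2Z^{UB}+1$ otherwise. Define $W_n=0$ and

$$W_{j-1}(b)=\min\{F_j(b)+W_j(b),\ g_j(b+\alpha_j)+W_j(b+\alpha_j)\},\qquad 0\le b\le A_{j-1}.$$

Then $Z^*=W_0(0)$.

Call a non-negative function $W$ *regular* if $W(b)/b^r$ is non-increasing for $b\ge1$. Both $F_j$ and $g_j$ are regular. Regularity is preserved by sums, minima and the substitution $b\mapsto b+\alpha_j$.

After each step, keep the value at 0 and round $W_{j-1}(b)/b^r$ upwards to a non-increasing step function within a factor $(1+\varepsilon)^{1/n}$, as in Halman, Klabjan, Li, Orlin, and Simchi-Levi (2014). This preserves regularity and requires $\tilde O(n/\varepsilon)$ breakpoints, each found by binary search. Following the minimizing decisions from $b=0$ gives a solution of cost at most $(1+\varepsilon)Z^*\le2Z^{UB}$, which is therefore feasible. □

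## 6. Conclusion

Under Hypothesis BP, the deadline and bottleneck problems have time complexity $(nAD)^{1/2\pm o(1)}$ for polynomially related parameters with $n\le D\le A\le nD$. The same is true of approximating (1) with general monotone costs within a ratio of $n$ or more. This quantity is the geometric mean of the classical bound $nD$ and the bound $A$ known for tardy processing time. Under the same hypothesis, the linear dependence on $1/\varepsilon$ that the growth condition permits is optimal.

For general costs and ratios below $n$, our lower bound meets the $O(nD)$ algorithm when $A$ is of order $nD$. For smaller $A$, we do not know whether a constant ratio can be achieved in $\tilde O(\sqrt{nAD})$ time. The range $D<n$ is not settled here, and Theorem 3 and Proposition 2 differ by a factor of $n$.
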